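# Sharp Worst-Case Complexity of a Filter Nonmonotone Adaptive Trust Region Method: The Cost of Memory and of Ratio Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** The trust region method of Wang, Ding and Qu uses a reference value that puts weight at most $\eta<1$ on the largest of the last $N+1$ function values. It sends trial points with a small positive ratio to a multidimensional filter, and it steers the radius $c_k\|g_k\|^\gamma$ by a weighted average of $m$ ratios. We determine its worst-case iteration count, over all dimensions and admissible weights, up to constants independent of $N$, $m$ and the small tolerance $\varepsilon$. We assume a Lipschitz gradient with a fixed, sufficiently large constant, model eigenvalues in a fixed positive interval containing $1$, and a small fixed-step parameter. The count has order $K(\varepsilon)\varepsilon^{-2}$ for an explicit function $K$, and order $\int_\varepsilon^1K(r)\,dr/r$ for strongly convex functions. The factor $K$ can be exponential in $N$, and averaging raises its exponent. With a memory of order $\log(1/\varepsilon)$, the method can need a power of $1/\varepsilon$ iterations on strongly convex functions of bounded condition number, even with exact Hessians.

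**Keywords:** unconstrained optimization; adaptive trust region; nonmonotone; filter; worst-case complexity; lower bound

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has a Lipschitz gradient and $f_*=\inf f$ is finite. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trust region method chooses a step $d_k$ with $\|d_k\|\le\Delta_k$ that approximately maximizes the predicted reduction

$$\mathrm{pred}_k=-g_k^Td_k-\tfrac12d_k^TB_kd_k, \tag{2}$$

where $B_k$ is a symmetric model matrix.

Wang, Ding and Qu [1] combined several relaxations of this scheme. The first is nonmonotonicity, which goes back to Grippo et al. [2] and Deng et al. [3]. In the form due to Ahookhosh et al. [4], a step is judged by

$$\hat\rho_k=\frac{R_k-f(x_k+d_k)}{\mathrm{pred}_k},\qquad R_k=\eta_kF_k+(1-\eta_k)f_k,\qquad F_k=\max_{0\le j\le\min\{k,N\}}f_{k-j}. \tag{3}$$

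Second, the radius is $c_k\|g_k\|^\gamma$, and an average of the last $m$ ratios decides whether $c_k$ is multiplied by $\beta_1<1$, kept, or multiplied by $\beta_2>1$. Averaged ratios were used earlier by Dai and Xu [5]. Third, a trial point whose ratio is positive but too small may be accepted by the gradient filter of Gould et al. [6]. If it is not, the fixed step of Mo et al. [7] is taken. The global result of [1] is $\liminf\|g_k\|=0$, with no rate.

For simpler methods, the rates are well understood. The order $\varepsilon^{-2}$ is essentially sharp for steepest descent [8]. Complexity bounds for radii tied to the gradient appear in [9,10], and Rieussec and Bastin [11] give general conditions on the radius update that yield $O(\varepsilon^{-2})$ iterations. Nonmonotone line searches are treated in [12,13], and nonmonotone direct search in [14].

Those analyses use a sufficient decrease, relative to some reference value, at accepted steps. A filter step need not provide one, and Yuan's example [15] shows that accepting such steps can weaken convergence. To our knowledge, no dimension-free bound has been published for a trust region method with this filter, and no matching bounds are known in terms of $N$ and $m$.

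To state our results, let $\eta\in(0,1)$ be the upper bound on $\eta_k$, and put

$$q=1-\eta,\quad a=\ln\frac1{\beta_1},\quad b=\ln\beta_2,\quad \theta=\frac b{a+b},\quad \Lambda(r)=\frac{1-\gamma}{a}\ln\frac1r .$$

For $0<r\le1$ define

$$\ell(r)=\min\{N,\ m+\theta N,\ m+\Lambda(r)\},\qquad K(r)=(N+m)\,q^{-\ell(r)}. \tag{4}$$

Under the matrix and step-length assumptions of [1], we prove that $\|g_k\|\le\varepsilon$ is reached within $O(K(\varepsilon)\varepsilon^{-2})$ iterations in every dimension. For strongly convex functions the bound is $O(\int_\varepsilon^1K(r)\,dr/r)$.

For small $\varepsilon$ and a large enough Lipschitz constant, both bounds are attained with an admissible choice of weights. The examples have $B_k=\nabla^2f(x_k)=I$, and their dimension is logarithmic in the iteration count. In a larger dimension, the first bound is also attained with the modified BFGS update of [1]. For equal weights and $m\le N+1$, the bounds are attained up to a power of $m$.

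The mechanism is as follows. A run of $A$ filter steps can undo all but a fraction $q^A$ of the preceding decrease. The useful length of such a run is limited by the memory, by the need to regrow the radius within one memory length, and by the range available to $c_k$. These limits are the three terms in (4).

Section 2 states the algorithm. Sections 3 and 4 prove the upper and lower bounds. Section 5 evaluates (4) for sample parameters, and Section 6 concludes.

## 2. The Algorithm

The filter $\mathcal F$ is a list of gradients. A vector $g$ is *acceptable* if, for every $g'\in\mathcal F$, some coordinate $i$ satisfies

$$|g^{(i)}|\le|g'^{(i)}|-\gamma_g\|g'\|,\qquad\text{where }0<\gamma_g<1/\sqrt n. \tag{5}$$

The averaged ratio $\hat\rho_k'$ is any convex combination of the ratios $\hat\rho_i$ with $\max\{0,k-m+1\}\le i\le k$. As in [1], the weights may be chosen anew at each iteration. Two particular choices are *equal weights* and the *maximum rule*, which puts all the weight on the largest ratio. They coincide when $m=1$.

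**Algorithm 1** (Wang, Ding and Qu [1]).

- **Step 0.** Choose $x_0$, integers $N\ge0$ and $m\ge1$, and constants $0<\mu_1<\mu_2<1$, $0<\beta_1<1<\beta_2$, $\gamma,\eta\in(0,1)$, $0<c_0\le c_{\max}$, $0<\tau\le\frac12$ and $\delta>0$. Set $\mathcal F=\emptyset$ and $k=0$.
- **Step 1.** Terminate if $\|g_k\|\le\varepsilon$.
- **Step 2.** Set $\Delta_k=c_k\|g_k\|^\gamma$. Choose $B_k$ and a step with $\|d_k\|\le\Delta_k$ and
$$\mathrm{pred}_k\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}. \tag{6}$$
- **Step 3.** Choose $\eta_k\in[0,\eta]$ and the weights. Compute $\hat\rho_k$ and $\hat\rho_k'$.
- **Step 4.** If $\hat\rho_k\ge\mu_1$, set $x_{k+1}=x_k+d_k$. If $0<\hat\rho_k<\mu_1$ and $\nabla f(x_k+d_k)$ is acceptable, set $x_{k+1}=x_k+d_k$, delete the entries that $g_{k+1}$ dominates, and add $g_{k+1}$ to $\mathcal F$; this is a *filter iteration*. In all other cases set $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k=-\delta g_k^Td_k/d_k^TB_kd_k$.
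- **Step 5.** Set $c_{k+1}=\min\{\beta_2c_k,c_{\max}\}$ if $\hat\rho_k'\ge\mu_2$, set $c_{k+1}=\beta_1c_k$ if $\hat\rho'_k<\mu_1$, and set $c_{k+1}=c_k$ otherwise. Increase $k$ and go to Step 1.

The requirement $\hat\rho_k>0$ for filter iterations is stated in the text of [1] and used in its analysis, although its displayed algorithm omits it. Our upper bounds use it. Our lower bounds hold with or without it.

Let $T_\varepsilon$ denote the first index with $\|g_k\|\le\varepsilon$.

## 3. Complexity Analysis

**Assumption 1.**

- **H1.** $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, and $f_0-f_*\le1$.
- **H2.** $\|B_k\|\le M_1$ for all $k$.
- **H3.** $B_k\succeq vI$ for all $k$, where $v>0$, and $\delta<v/L$.

Some statements also use the following condition, which every $\sigma$-strongly convex function satisfies.

- **H4.** $\|\nabla f(x)\|^2\ge2\sigma(f(x)-f_*)$ for all $x$, where $0<\sigma\le\frac12$.

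**Remark 1.** The letter $C$ denotes constants, at least $1$, that may change from line to line. They may depend on $L,M_1,v,\sigma$ and on the real constants of Step 0. They never depend on $n$, $N$, $m$, $\varepsilon$, $\gamma_g$ or the weights. The symbol $\asymp$ means equality up to such constants, and $x^+=\max\{x,0\}$. By (4), $K$ is nonincreasing and

$$N+m\le K(r)\le K(r/2)\le CK(r). \tag{7}$$

**Lemma 1.** *Suppose that H1–H3 hold. Put $\bar c=\min\{c_0,\,1/M_1,\,2\tau(1-\mu_2)/L\}$.*

*(a) If $\Delta_k\le\bar c\|g_k\|$, then $\hat\rho_k\ge\mu_2$ and $f_{k+1}\le f_k$.*

*(b) If $k$ is not a filter iteration, then $f_{k+1}\le R_k-\min\{\mu_1,\delta/4\}\,\mathrm{pred}_k$.*

*(c) At every iteration, $f_{k+1}\le\eta F_k+qf_k$ and $F_{k+1}\le F_k$.*

**Proof.** We have $f_k\le R_k\le\eta F_k+qf_k\le F_k$ and $-g_k^Td_k\ge\mathrm{pred}_k>0$.

(a) Here (6) gives $\mathrm{pred}_k\ge\tau\|g_k\|\Delta_k$. Hence

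$$f_k-f(x_k+d_k)\ge\mathrm{pred}_k-\tfrac L2\Delta_k^2\ge\mu_2\,\mathrm{pred}_k .$$

(b) Only the fixed step needs an argument. Since $\mathrm{pred}_k>0$, we have $\alpha_k\ge\delta/2$. By H3, $L\alpha_k\|d_k\|^2\le-g_k^Td_k$. Therefore $f_{k+1}-f_k\le\frac12\alpha_kg_k^Td_k\le-\frac\delta4\mathrm{pred}_k$.

(c) By (b) and the condition $\hat\rho_k>0$ for filter iterations, $f_{k+1}\le R_k$ always holds. Both claims follow. ∎

Fix $0<r\le1$. An *$r$-stretch* is a range of iterations $s\le k<t$ on which

$$\max\{\|g_k\|^2,\ F_k-f_k\}\ge r^2. \tag{8}$$

We measure the radius on the scale $r$ by

$$z_k=\ln\frac{c_k}{\beta_1\bar c\,r^{1-\gamma}}.$$

Step 5 gives

$$-a\le z_{k+1}-z_k\le b,\qquad z_k\le a\Lambda(r)+C. \tag{9}$$

An iteration of the stretch is *stalled* if $\|g_k\|\ge r$ and it is a filter iteration. It is *short* if $\|g_k\|\ge r$ and $z_k\le-b$. All its other iterations are *paying*. In Lemmas 2–5 we assume H1–H3 and work within one $r$-stretch.

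**Lemma 2.** *(a) A stalled iteration has $z_k>a$. A short iteration has $\hat\rho_k\ge\mu_2$ and $f_{k+1}\le f_k$. A stalled iteration and a short iteration are never adjacent.*

*(b) A paying iteration has $F_k-f_{k+1}\ge r^2/C$.*

*(c) In a run of consecutive stalled iterations, each one from the $m$-th onward has $z_{k+1}=z_k-a>0$. In a run of consecutive short iterations, each one from the $m$-th onward has $z_{k+1}=z_k+b\le0$.*

**Proof.** (a) If $\|g_k\|\ge r$ and $z_k\le a$, then $\Delta_k\le\bar c\,r^{1-\gamma}\|g_k\|^\gamma\le\bar c\|g_k\|$. Lemma 1(a) now gives the first two claims. By (9), $z_{k+1}>0$ after a stalled iteration and $z_{k+1}\le0$ after a short one. This gives the third.

(b) If $\|g_k\|<r$, then Lemma 1(c) and (8) give $F_k-f_{k+1}\ge q(F_k-f_k)\ge qr^2$. Otherwise $k$ is not a filter iteration and $z_k>-b$. Then $\Delta_k\ge\beta_1\bar c\,r/\beta_2$, so $\mathrm{pred}_k\ge\tau\beta_1\bar c\,r^2/\beta_2$, and Lemma 1(b) applies.

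(c) At these iterations all the averaged ratios belong to the run. Thus $\hat\rho'_k<\mu_1$ in the first case and $\hat\rho'_k\ge\mu_2$ in the second. In the second case $\beta_2c_k\le\bar c\le c_{\max}$, so the cap has no effect. ∎

We now follow the reference values backward, as in Toint [16]. Start from $t$. From an index $k>s$, move to an index $k'\in[k-1-N,k-1]$ with $f_{k'}=F_{k-1}$. When an index at most $s$ is reached, replace it by $s$ and stop. This produces $s=k_0<k_1<\dots<k_J=t$ with

$$k_i-k_{i-1}\le N+1\quad(1\le i\le J),\qquad f_{k_i}=F_{k_{i+1}-1}\quad(1\le i<J).$$

The iterations $k_{i-1}\le k<k_i$ form the $i$-th *link*. Let $\mathcal P$ be the set of links that contain a paying iteration, and let $P=|\mathcal P|$. By Lemma 2(a), the iterations of a link that follow its last paying iteration are either all stalled or all short. For $i\in\mathcal P$, let $A_i$ be the number of stalled iterations among them.

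**Lemma 3.** *We have $\sum_{i\in\mathcal P}q^{A_i}\le C(F_s-f_*)/r^2$.*

**Proof.** Let $j$ be the last paying iteration of link $i$. Then $F_j-f_{j+1}\ge r^2/C$. For $k>j$, Lemma 1(c) gives $F_j-f_{k+1}\ge q(F_j-f_k)$. If $k$ is short, the same inequality holds without the factor $q$. Hence

$$F_{k_{i-1}}-f_{k_i}\ge F_j-f_{k_i}\ge q^{A_i}r^2/C.$$

The left side is nonnegative for every link. With the convention $F_{k_{J+1}}=f_*$, we have $f_{k_i}\ge F_{k_{i+1}}$ for $1\le i\le J$. Therefore

$$\sum_{i=1}^J(F_{k_{i-1}}-f_{k_i})\le\sum_{i=1}^J(F_{k_{i-1}}-F_{k_{i+1}})\le2(F_s-f_*).\qquad∎$$

**Lemma 4.** *The following estimates hold:*

$$\min\{a,b\}\,(t-s)\le(a+b)(N+m)(P+1)+|z_s|-|z_t|, \tag{10}$$

$$A_i\le\min\{N,\ m+\Lambda(r)+C\}\qquad(i\in\mathcal P), \tag{11}$$

$$(a+b)\sum_{i\in\mathcal P}(A_i-m-\theta N)\le z_s^+-z_t^++bm. \tag{12}$$

**Proof.** The links outside $\mathcal P$ form at most $P+1$ maximal blocks, and each block is entirely stalled or entirely short. By Lemma 2(c), every iteration of a block after its first $m-1$ reduces $|z_k|$ by at least $\min\{a,b\}$. The remaining iterations of the stretch number at most

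$$(N+1)P+(m-1)(P+1)\le(N+m)(P+1),$$

and each raises $|z_k|$ by at most $\max\{a,b\}$. Summing gives (10).

A link has at most $N+1$ iterations, so $A_i\le N$. If $A_i\ge m$, its last $A_i-m+1$ iterations each reduce $z_k$ by $a$ and leave it positive. With (9), this proves (11).

For (12), let $o_k$ be the number of consecutive stalled iterations of the stretch immediately before $k$, and put

$$V_k=z_k^++b\,(m-1-o_k)^+ .$$

A short iteration leaves $V_k$ unchanged, because $z_k,z_{k+1}\le0$ and $o_k=o_{k+1}=0$. At a stalled iteration with $o_k<m-1$, the first term rises by at most $b$ and the second falls by $b$. At any other stalled iteration, $V_k$ falls by $a$. Thus the links outside $\mathcal P$ do not increase $V$.

For $i\in\mathcal P$ we have $o_{k_i}=A_i$, and Lemma 2(c) gives

$$\begin{aligned}V_{k_i}-V_{k_{i-1}}&\le b(N+1)-(a+b)(A_i-m+1)^++b(m-1-A_i)^+\\&\le b(N+1)-(a+b)(A_i-m+1)\\&\le(a+b)(m+\theta N-A_i).\end{aligned}$$

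Sum over all links and use $V_s-V_t\le z_s^+-z_t^++bm$. ∎

**Lemma 5.** *Let $\iota(r)=1$ if $\ell(r)=m+\theta N$, and let $\iota(r)=0$ otherwise. Then*

$$\min\{a,b\}(t-s)\le CK(r)\Big(1+\frac{F_s-f_*}{r^2}\Big)+|z_s|-|z_t|+\iota(r)(N+m)(z_s^+-z_t^+)\ln\frac1q. \tag{13}$$

**Proof.** If $\iota(r)=0$, then $A_i\le\ell(r)+C$ by (11), so $P\le Cq^{-\ell(r)}\sum_{i\in\mathcal P}q^{A_i}$.

If $\iota(r)=1$, apply the inequality $1\le q^x+x\ln(1/q)$ with $x=A_i-\ell(r)$. Summing and using (12) gives

$$P\le q^{-\ell(r)}\sum_{i\in\mathcal P}q^{A_i}+\frac{\ln(1/q)}{a+b}\,(z_s^+-z_t^++bm).$$

In this case $m\ln(1/q)\le q^{-m}\le q^{-\ell(r)}$. In both cases, Lemma 3 and (10) give (13). ∎

**Theorem 1** (Upper Bounds). *Suppose that H1–H3 hold and $0<\varepsilon\le\frac12$. Then every run of Algorithm 1 satisfies*

$$T_\varepsilon\le CK(\varepsilon)\,\varepsilon^{-2}. \tag{14}$$

*If H4 also holds, then*

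$$T_\varepsilon\le C\int_\varepsilon^1K(r)\,\frac{dr}r. \tag{15}$$

**Proof.** For any finite $t\le T_\varepsilon$, the range $0\le k<t$ is an $\varepsilon$-stretch with $0\le z_0\le C\ln(1/\varepsilon)$. Hence (13) and (7) give (14).

Now assume H4. Let $t_j$ be the first index with $F_k-f_*\le4^{-j}$, or $T_\varepsilon$ if the run ends earlier. Then $t_0=0$. Let $j_*$ be the least positive integer with $2L4^{-j_*}\le\varepsilon^2$. Since $\|g_k\|^2\le2L(f_k-f_*)$, we have $t_{j_*}=T_\varepsilon$.

Put $r_j=\sqrt\sigma\,2^{-j-1}$. For $t_j\le k<t_{j+1}$ we have $F_k-f_*>r_j^2/\sigma$. One of $f_k-f_*$ and $F_k-f_k$ therefore exceeds $r_j^2/(2\sigma)$. By H4, this range is an $r_j$-stretch. So (13) holds for it with $4/\sigma$ in place of $(F_s-f_*)/r^2$, and it holds trivially if the range is empty.

Sum these inequalities over $0\le j<j_*$. Replacing $r_j$ by $r_{j+1}$ adds $(1-\gamma)\ln2$ to each $z_k$. The terms $|z_s|-|z_t|$ thus telescope to at most $Cj_*$. The indices with $\iota(r_j)=1$ are consecutive, so by (9) the corresponding terms $z_s^+-z_t^+$ also sum to at most $Cj_*$. Consequently,

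$$T_\varepsilon\le C\sum_{j<j_*}K(r_j)+C(N+m)j_*,$$

and (15) follows from (7). ∎

**Remark 2.** Suppose that filter iterations are also required to satisfy $f(x_k+d_k)\le f_k$, or that the filter is switched off. Then Lemma 3 holds with $1$ in place of $q^{A_i}$. By (10), Theorem 1 then holds with $N+m$ in place of $K$.

## 4. Lower Bounds

Following the interpolation approach of [8], we prescribe a run and then fit a function to it. Throughout the constructions, $\eta_k=\eta$, $B_k=I$, the subproblems are solved exactly, and $\gamma_g\in(0,1/\sqrt n)$ is arbitrary. We treat two weight rules together:

- the maximum rule, for any $N$ and $m$, with $h=0$;
- equal weights, for $2\le m\le N+1$, with $h=\lceil\log_2m\rceil$.

A factor $C^{h+1}$ is thus a constant in the first case and at most a fixed power of $m$ in the second.

Put $\bar y=\eta(1-\mu_2)/4$, $\Gamma=1+\eta/\bar y$ and $Q=\max\{N+1,m\}$. Fix $\lambda_*\in(0,\frac18]$ with $(2\sqrt{\lambda_*})^{1-\gamma}\le\beta_1c_0$, and let $\varepsilon_0=\frac12\sqrt{\bar y\lambda_*}$. For an *amplitude* $\lambda\in(0,\lambda_*]$ define

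$$\nu=\Big\lfloor\min\big\{\theta N,\ \Lambda\big(\sqrt{\lambda/\lambda_*}\big)\big\}\Big\rfloor,\qquad A=\min\{N,\ m-1+\nu\}-h,\qquad S=N+1-A .$$

Since $h\le\min\{N,m-1\}$, we have $A\ge0$. Also $S\ge h+1$, and

$$A\ge\ell(\sqrt\lambda)-h-C. \tag{16}$$

The *profile* of $\lambda$ is the sequence

$$y_0=1,\qquad y_j=\bar y\,2^{-\min\{h,S-j\}}\ \ (1\le j\le S),\qquad y_j=1-(1-\bar y)q^{\min\{j,N+1\}-S}\ \ (S\le j\le Q).$$

It drops once and then climbs back. Directly from the definition,

$$\bar y2^{-h}\le y_1\le\dots\le y_Q=1-(1-\bar y)q^A,\qquad y_{j+1}\le\Gamma y_j, \tag{17}$$

and $y_{j+1}=\eta+qy_j$ for $S\le j\le N$.

Given nonincreasing amplitudes $\lambda_0,\lambda_1,\dots$ and a number $\varphi_0$, define target values in cycles of length $Q$:

$$\varphi_{iQ+j}=\varphi_{iQ}-\lambda_i(1-y_j)\quad(0\le j\le Q),\qquad \pi_{iQ+j}=\lambda_i(y_j+y_{j+1})\quad(0\le j<Q).$$

In cycle $i$, the quantities $y,\nu,A,S$ are those of $\lambda_i$. Call $iQ+j$ a *filter index* if $S\le j<Q$.

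**Lemma 6.** *Let the vectors $x_k,g_k\in\mathbb R^n$, $0\le k<T$, satisfy $x_{k+1}=x_k-g_k$ and the following conditions.*

*(i) $\varepsilon^2<\|g_k\|^2\le2\pi_k$.*

*(ii) If $l<k<T$ and $l-1$ is a filter index, then in some coordinate $g_k$ vanishes and $g_l$ has modulus at least $\|g_l\|/\sqrt n$.*

*Then there are numbers $\tilde\varphi_k$, arbitrarily close to $\varphi_k$, with the following property. If $f(x_k)=\tilde\varphi_k$ and $\nabla f(x_k)=g_k$ for all $k<T$, then Algorithm 1 generates $x_0,\dots,x_{T-1}$, and $T_\varepsilon\ge T$.*

**Proof.** We compute the ratios and the numbers $c_k$ as if $d_k=-g_k$, so that $\mathrm{pred}_k=\frac12\|g_k\|^2\le\pi_k$. We then check that the algorithm takes these steps.

*Ratios.* First use the values $\varphi_k$, and let $k=iQ+j$ with $0\le j<Q$. By (17) and $Q\ge N+1$, we have $F_k=\varphi_{iQ}$ for $j\le N$ and $F_k=\varphi_k$ for $j>N$. Hence $R_k-\varphi_{k+1}$ is zero at filter indices, and it equals $\lambda_i(\eta+qy_j-y_{j+1})$ for $j<S$.

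For $1\le j<S$ we have $y_{j+1}\le\min\{\bar y,2y_j\}$. Since $\eta>4\bar y$, it follows that

$$\hat\rho_k\ge\frac{1-\bar y}{1+\bar y}>\mu_2\quad(j=0),\qquad \hat\rho_k\ge\frac{\eta-\bar y}{3y_j}>2^{\min\{h,S-j\}}\quad(1\le j<S). \tag{18}$$

Now take $\zeta>0$ and $\tilde\varphi_0=\varphi_0$. At filter indices put $\tilde\varphi_{k+1}=\tilde R_k-\zeta$, where $\tilde R_k$ is formed from the new values. At other indices put $\tilde\varphi_{k+1}=\varphi_{k+1}$. These finitely many values tend to $\varphi_k$ as $\zeta\to0$. For small $\zeta$, the strict lower bounds in (18) persist, and the ratios at filter indices lie in $(0,\mu_1)$.

*Radii.* Call an iteration *enlarging* if $\hat\rho'_k\ge\mu_2$. Under the maximum rule, (18) makes the positions $0\le j\le S+m-2$ enlarging. With equal weights, all ratios are positive and those at $1\le j\le S-h$ exceed $m$. The positions $1\le j\le S-h+m-1$ are then enlarging.

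Let group $i$ consist of the $Q$ iterations starting at $iQ$ under the maximum rule, and at $iQ+1$ with equal weights. In both cases, every iteration of the group is enlarging except possibly the last

$$(Q-S+h-m+1)^+\le\nu_i .$$

The numbers $\nu_i$ are nondecreasing. Moreover, $\beta_1^{\nu_i}\beta_2^{Q-\nu_i}\ge1$ because $\nu_i\le\theta Q$.

Group $0$ starts with $c_k\ge\beta_1c_0$. If group $i$ starts with $c_k\ge\beta_1^{1+\nu_i}c_0$, its first $Q-\nu_i$ iterations restore $c_k\ge\beta_1c_0$. It therefore ends with $c_k\ge\beta_1^{1+\nu_i}c_0$. By induction, throughout cycle $i$,

$$c_k\ge\beta_1^{1+\nu_i}c_0\ge\beta_1c_0(\lambda_i/\lambda_*)^{(1-\gamma)/2}\ge(2\sqrt{\lambda_i})^{1-\gamma}\ge\|g_k\|^{1-\gamma}.$$

*Acceptance.* The last inequality says that $\|g_k\|\le\Delta_k$, so $-g_k$ solves the subproblem. At a filter index, (ii) implies (5) for every entry of the filter. At the other indices, the step is accepted by (18). Induction on $k$ identifies the run, and (i) prevents termination before $T$. ∎

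The next lemma is the standard Gilbert–Varshamov construction.

**Lemma 7.** *Let $n=4\lceil8\ln(T+1)\rceil$. There are unit vectors $u_0,\dots,u_T\in\{0,2/\sqrt n\}^n$ such that $u_k^Tu_{k+1}=0$, and $u_k^Tu_l\le\frac34$ for $k\ne l$. For $l<k<T$, some coordinate in the support of $u_l$ lies outside the supports of both $u_k$ and $u_{k+1}$.*

**Proof.** Put $n_1=n/4$. By Hoeffding's inequality, a Hamming ball of radius $n_1/4$ contains at most a fraction $e^{-n_1/8}$ of $\{0,1\}^{n_1}$. A greedy choice therefore gives words $\omega_0,\dots,\omega_T$ at mutual distance at least $n_1/4$.

Let $u_k=n_1^{-1/2}(\omega_k,\mathbf 1-\omega_k,0,0)$ for even $k$, and $u_k=n_1^{-1/2}(0,0,\omega_k,\mathbf 1-\omega_k)$ for odd $k$. The inner products are as claimed. One of $u_k,u_{k+1}$ is supported in the half of the coordinates not used by $u_l$. The support of the other has the same size as that of $u_l$ and differs from it. ∎

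**Theorem 2** (Nonconvex Lower Bound). *Use either weight rule above, and let $2^{h/2}\varepsilon\le\varepsilon_0$. There are an integer*

$$T\ge C^{-(h+1)}K(\varepsilon)\,\varepsilon^{-2},$$

*a coercive $C^\infty$ function $f$ of $n=4\lceil8\ln(T+1)\rceil$ variables with $\|\nabla^2f\|\le C$, and a point $x_0$ with $f_0-f_*\le1$, such that $T_\varepsilon\ge T$ and $\nabla^2f(x_k)=I$ for $k<T$.*

*For the maximum rule there is also such an example with $n=8T$ in which the modified BFGS update of [1], started from $B_0=I$, gives $B_k=I$ for all $k<T$.*

**Proof.** Take $\varphi_0=0$ and the constant amplitude $\lambda=2^h\varepsilon^2/\bar y\le\lambda_*/4$. Put

$$T=Q\big\lfloor q^{-A}/(4\lambda)\big\rfloor .$$

The bound on $T$ follows from (16), (7) and $Q\ge(N+m)/2$. Each cycle lowers $\varphi_{iQ}$ by at most $\lambda q^A$, so $-\frac14-\lambda\le\varphi_k\le0$ for $k<T$.

Let $g_k=-\sqrt{2\pi_k}\,u_k$, $x_0=0$ and $x_{k+1}=x_k-g_k$. By (17), $2\pi_k\ge4\varepsilon^2$. Together with Lemma 7, this verifies (i) and (ii). Let $\xi=\mathbf 1/\sqrt n$. By (17) and $y_Q\ge\bar y$, there is a constant $D\ge1$, depending only on $\bar y$, such that

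$$-\xi^Tg_k\ge\tfrac12\|g_k\|,\qquad\|g_{k+1}\|\le D\|g_k\|,\qquad|\tilde\varphi_{k+1}-\tilde\varphi_k|\le D\|g_k\|^2, \tag{19}$$

provided $\tilde\varphi$ is close enough to $\varphi$.

The numbers $t_k=\xi^Tx_k$ satisfy $t_{k+1}-t_k\ge\frac12\|g_k\|$. Let $\psi:\mathbb R\to\mathbb R$ pass from $\tilde\varphi_k$ to $\tilde\varphi_{k+1}$ on the middle half of each interval $[t_k,t_{k+1}]$, along a rescaled copy of one smooth monotone step. Let it be locally constant elsewhere. By (19), $|\psi''|\le C$.

Put $\varrho_k=\|g_k\|/(8D)$. By (19), the balls of radius $\varrho_k$ about $x_k$ are disjoint, and $\psi(\xi^Tx)=\tilde\varphi_k$ on the $k$-th ball. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $(-1,1)$. Define

$$f(x)=\psi(\xi^Tx)+\sum_{k<T}\chi\Big(\frac{\|x-x_k\|^2}{\varrho_k^2}\Big)\Big(g_k^T(x-x_k)+\tfrac12\|x-x_k\|^2\Big)+E(x).$$

Here $E$ is a mollification of half the squared distance to a ball, chosen so large that $E$ vanishes on all the small balls. Then $f$ is smooth and coercive. At $x_k$ it has value $\tilde\varphi_k$, gradient $g_k$ and Hessian $I$.

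The $k$-th summand has Hessian norm at most $C(1+\|g_k\|/\varrho_k)\le C$, and its value is at least $-\frac12\|g_k\|^2\ge-2\lambda$. Since $E\ge0$ and $\|\nabla^2E\|\le1$, we get $\|\nabla^2f\|\le C$ and $f_0-f_*\le1$. Lemma 6 proves the first claim.

For the second claim, let $h=0$, $n=8T$ and $\vartheta=(2T)^{-1/2}$. In terms of the coordinate vectors $e_i$, take

$$g_k=-\varepsilon\big((1+k\vartheta^2)e_n+\vartheta e_{k+1}\big),\qquad\xi=e_n .$$

Then $\varepsilon<\|g_k\|<2\varepsilon$, which gives (i) and (19). Coordinate $l+1$ gives (ii), because $\varepsilon\vartheta=2\varepsilon/\sqrt n$. The same construction of $f$ applies. Finally, $g_{k+1}^Tg_k\ge\|g_k\|^2$, so $(g_{k+1}-g_k)^Td_k\le0$. In this case the update in [1, Section 5] leaves $B_k$ unchanged. ∎

For the strongly convex example we use an extension theorem of Azagra, Le Gruyer and Mudarra [17]; for finite sets, see also Taylor et al. [18]. Let $X\subset\mathbb R^n$ be any set and let $M>0$. Suppose that $\phi:X\to\mathbb R$ and $G:X\to\mathbb R^n$ satisfy

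$$\phi(x')-\phi(x)-G(x)^T(x'-x)\ge\frac1{2M}\|G(x')-G(x)\|^2\qquad(x,x'\in X). \tag{20}$$

Then $\phi$ extends to a convex function on $\mathbb R^n$ whose gradient is $M$-Lipschitz and equals $G$ on $X$.

**Theorem 3** (Strongly Convex Lower Bound). *Use either weight rule above, and let $2^{h/2}\varepsilon\le\varepsilon_0$. There are an integer*

$$T\ge C^{-(h+1)}\int_\varepsilon^1K(r)\,\frac{dr}r,$$

*a $C^\infty$ function $f$ of $n=4\lceil8\ln(T+1)\rceil$ variables with $\frac12I\preceq\nabla^2f\preceq14\Gamma I$, and a point $x_0$ with $f_0-f_*\le1$, such that $T_\varepsilon\ge T$ and $\nabla^2f(x_k)=I$ for $k<T$.*

**Proof.** *The length of the run.* Take $\varphi_0=\lambda_*$ and $\lambda_i=\varphi_{iQ}$. Then

$$\varphi_{iQ+j}=\lambda_iy_j>0,\qquad\pi_k=\varphi_k+\varphi_{k+1},\qquad\varphi_{k+1}\le\Gamma\varphi_k .$$

The amplitudes decrease to zero because $A\le N$. Let $i_*$ be the first index with $\lambda_{i_*}<\lambda^\circ:=2^h\varepsilon^2/\bar y$, and put $T=i_*Q$.

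By (17), $\lambda_{i+1}\ge\bar y\lambda_i$ and $\ln(\lambda_i/\lambda_{i+1})\le q^A/\bar y$, where $A$ belongs to $\lambda_i$. Hence (7) and (16) give

$$\int_{\sqrt{\lambda_{i+1}}}^{\sqrt{\lambda_i}}K(r)\,\frac{dr}r\le CK(\sqrt{\lambda_i})\,q^A\le Cq^{-h}Q .$$

Summing shows that the integral over $[\sqrt{\lambda^\circ},\sqrt{\lambda_*}]$ is at most $Cq^{-h}T$. This interval contains $[\sqrt{\lambda^\circ},2\sqrt{\lambda^\circ}]$, so $K(2\sqrt{\lambda^\circ})\le Cq^{-h}T$ as well. By (7), the integral over the rest of $[\varepsilon,1]$ is at most $C^{h+1}K(2\sqrt{\lambda^\circ})$. This proves the bound on $T$.

*The iterates.* Put $x_k=\sqrt{2\varphi_k}\,u_k$ for $k\le T$, and $g_k=x_k-x_{k+1}$ for $k<T$. Then $\|g_k\|^2=2\pi_k\ge4\varepsilon^2$, so (i) holds.

Let $l-1$ be a filter index, so that $l=iQ+j$ with $S<j\le Q$. If $j\le N$, then $y_j\ge\eta$ and $y_{j+1}\le2y_j$. If $j>N$, then $\varphi_{l+1}\le\varphi_l$. In both cases $\|g_l\|^2\le3\|x_l\|^2$. On the support of $u_l$, the entries of $g_l$ equal $2\|x_l\|/\sqrt n$. Lemma 7 now gives (ii).

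*The function.* Write $x_k^\sharp=x_{k+1}$. Add the origin to the points $x_0,\dots,x_{T-1}$, with $0^\sharp=0$. At each of these points $x$, the target value is $\frac12\|x\|^2$ and the target gradient is $x-x^\sharp$. Subtracting $\frac14\|x\|^2$ leaves the data

$$\phi(x)=\tfrac14\|x\|^2,\qquad G(x)=\tfrac12x-x^\sharp .$$

All the points have nonnegative entries, and $x^Tx^\sharp=0$. Thus, for distinct points $x$ and $x'$,

$$\phi(x')-\phi(x)-G(x)^T(x'-x)=\tfrac14\|x'-x\|^2+x'^Tx^\sharp\ge\tfrac14\|x'-x\|^2 .$$

By Lemma 7, $\|x'-x\|^2\ge\frac14(\|x\|^2+\|x'\|^2)$. Therefore

$$\|x'^\sharp-x^\sharp\|^2\le\|x'^\sharp\|^2+\|x^\sharp\|^2\le4\Gamma\|x'-x\|^2,$$

and so $\|G(x')-G(x)\|\le\frac52\sqrt\Gamma\,\|x'-x\|$. It follows that (20) holds strictly for distinct points, with $M=13\Gamma$. It remains strict when the target values $\varphi_k$ are replaced by sufficiently close values $\tilde\varphi_k$ from Lemma 6.

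On a small ball about each point, extend the data by the quadratic with the given value and gradient and with Hessian $\frac12I$. Inequality (20) holds within each ball because $M\ge\frac12$. By continuity, it holds between different balls if they are small enough. Apply the extension theorem and add $\frac14\|x\|^2$ back.

Finally, convolve with a radial mollifier whose support is smaller than the balls. This preserves the strong convexity and the Lipschitz constant of the gradient. Near every data point the function is quadratic with Hessian $I$, so the convolution adds the same constant near each of them. Subtract that constant.

The resulting function has the required Hessian bounds, values and gradients. Its minimum is $f(0)=0$, and $f_0=\lambda_*\le1$. Lemma 6 completes the proof. ∎

Let $W(\varepsilon)$ be the supremum of $T_\varepsilon$ over all dimensions, functions, starting points and choices in Algorithm 1 that satisfy H1–H3. Let $W_{\rm sc}(\varepsilon)$ be the same supremum restricted to $\sigma$-strongly convex functions.

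**Corollary 1** (Exact Order). *Let $v\le1\le M_1$, $\sigma\le\frac12$ and $\delta<v/L$, and let $L$ be at least the Hessian bounds in Theorems 2 and 3. Uniformly in $N\ge0$, $m\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$W(\varepsilon)\asymp K(\varepsilon)\,\varepsilon^{-2},\qquad W_{\rm sc}(\varepsilon)\asymp\int_\varepsilon^1K(r)\,\frac{dr}r .$$

*In particular:*

*(a) If $\Lambda(\varepsilon)\ge2\theta N$, then $W\asymp K_0\,\varepsilon^{-2}$ and $W_{\rm sc}\asymp K_0\ln(1/\varepsilon)$, where*

$$K_0=(N+m)(1-\eta)^{-\min\{N,\,m+\theta N\}}.$$

*(b) If $N\ge m+\Lambda(\varepsilon)/\theta$, then $W\asymp Nq^{-m}\varepsilon^{-2-p}$ and $W_{\rm sc}\asymp Nq^{-m}\varepsilon^{-p}$, where*

$$p=(1-\gamma)\,\frac{\ln(1-\eta)}{\ln\beta_1}>0 .$$

**Proof.** Combine Theorem 1 with Theorems 2 and 3 for the maximum rule. In case (a), $K\le K_0$ everywhere, with equality on $[\varepsilon,\sqrt\varepsilon]$. In case (b), $K(r)=(N+m)q^{-m}r^{-p}$ on $[\varepsilon,1]$. ∎

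**Remark 3.** Section 3 never uses the test (5). Theorem 1 therefore also covers the method that accepts every trial point with $\hat\rho_k>0$. For that method, condition (ii) is unnecessary, and the first construction in Theorem 2 works in one variable with $u_k=\xi=1$.

## 5. Numerical Illustration

The experiments in [1] use $\beta_1=1/4$ and $\beta_2=3/2$, which give $\theta\approx0.226$. Take also $\eta=3/4$, $\gamma=1/2$ and $\varepsilon=10^{-6}$. Table 1 lists the factor $q^{-\ell(\varepsilon)}$ that separates (14) from the bound in Remark 2. The entries are evaluations of (4), not measured iteration counts.

**Table 1.** Rounded values of $q^{-\ell(\varepsilon)}$.

| | $m=1$ | $m=5$ | $m=10$ |
|---|---|---|---|
| $N=5$ | $19$ | $1.0\times10^3$ | $1.0\times10^3$ |
| $N=10$ | $92$ | $2.4\times10^4$ | $1.0\times10^6$ |
| $N=20$ | $2.1\times10^3$ | $5.4\times10^5$ | $5.6\times10^8$ |

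For these parameters $p=1/2$. With $m$ fixed and $N=m+\lceil\Lambda(\varepsilon)/\theta\rceil$, the worst case as $\varepsilon\to0$ has order $\varepsilon^{-5/2}\ln(1/\varepsilon)$ in general. On strongly convex functions it has order $\varepsilon^{-1/2}\ln(1/\varepsilon)$.

## 6. Conclusions

Under H1–H3, we have shown the following.

(1) The global convergence theorem of [1] can be strengthened to the dimension-free bound (14), and to (15) under H4.

(2) In the setting of Corollary 1, neither bound can be improved in its dependence on the tolerance, the memory or the averaging window.

(3) The exponential factor disappears if filter steps are not allowed to increase $f$.

The lower bounds have limits. Their dimension grows with the iteration count, and their Hessians are not claimed to have a uniform Lipschitz constant. The strongly convex example uses exact Hessians rather than the modified BFGS update. For equal weights we treated only $m\le N+1$ and $2^{h/2}\varepsilon\le\varepsilon_0$, and there a gap polynomial in $m$ remains.
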